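# One gradient in place of a dual oracle: rate-preserving linearization of decentralized methods on time-varying graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual methods for decentralized optimization ask every agent to solve a convex problem at every iteration. Eco-PANDA removes this cost from one such method, at the price of a weaker rate. We prove that it can be removed from a whole class of methods while keeping the rate. Take any linear constant-coefficient method that makes one dual, proximal or gradient call per iteration, and suppose that it converges at rate $\lambda$ on quadratic problems, uniformly over a standard family of time-varying networks. For every $\rho\in(\lambda,1)$, a local routine with four gradient evaluations can replace the oracle. The resulting method converges at rate $\rho$ on all smooth strongly convex problems with the same constants, and needs no additional communication. For condition numbers of at least 4, one gradient suffices if the strong convexity parameter has a margin $\frac14(1-\rho)^2(2+\rho)(L-\mu)$. This margin is exactly optimal.

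## 1. Introduction

We consider $n$ agents that cooperate over a changing network to solve

$$\min_{\bar x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\bar x).\tag{1}$$

Only agent $i$ knows $f_i$. It belongs to the class $\mathcal F(\mu,L)$ of $\mu$-strongly convex functions with $L$-Lipschitz gradients, and $\kappa=L/\mu>1$.

Many methods for (1) are most easily designed in the dual. Examples are MSDA [4] on fixed graphs, and PANDA [2] and ADOM [5] on time-varying graphs. They evaluate $\nabla f_i^*$, which in general takes an inner loop of order $\sqrt\kappa$ gradient steps, up to logarithmic factors [6].

In Eco-PANDA [1], Maros and Jaldén replace this loop by one warm-started gradient step. The method still sends half as much as DIGing [3], but its guarantee shrinks the admissible step size by a factor smaller than $1/\kappa$. This leaves a general question: how much must be lost when a dual method is linearized?

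Earlier answers treat one method at a time. DLM [7] linearizes ADMM. OPAPC [8] and ADOM+ [9] are gradient methods designed anew to match MSDA and ADOM up to constants. The methods of [10, 11] remove conjugates by a choice of Bregman divergence. Given a method, one can bound its rate by semidefinite programming [12], and sometimes compute it exactly [13]. Rates of implicit methods for a single function are studied in [15].

We give one transformation for all linear constant-coefficient methods with one oracle call per iteration. It changes only the way in which calls are answered, and its number of gradients does not depend on $\kappa$. It requires no particular type of convergence proof, only convergence on quadratics. That hypothesis is weak: the heavy-ball method satisfies it and yet can fail on $\mathcal F(\mu,L)$ [14].

Our tools come from robust control. Factored multipliers are used by Zames and Falb [16], and the homotopy argument follows [17]. Obtaining multipliers by convex separation follows [18, 19]. The inequality behind our gradient step is the weighted off-by-one inequality of [14], which also underlies the triple momentum method [20]. To our knowledge, the new parts are a common multiplier for a whole family of time-varying networks, a universal bound on its leading coefficient, and the resulting sharp reduction.

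Section 2 presents the model, the routine and the results. Section 3 proves them. Section 4 works out an example and shows that the margin is optimal.

## 2. Problem Formulation and Algorithm

Vectors without an agent index are stacked over the agents, and inner products of stacked vectors are averaged over the agents. We write $\nabla f(x)=(\nabla f_i(x_i))_i$, $J=\frac1n\mathbf 1\mathbf 1^T$ and $\ell=L-\mu$. Factors $\otimes I_p$ are omitted.

A *network* is a sequence $\{W(k)\}_{k\in\mathbb Z}$ of $n\times n$ matrices, each supported on the communication graph of round $k$, with $W(k)\mathbf 1=\mathbf 1$, $\mathbf 1^TW(k)=\mathbf 1^T$ and $\|W(k)\|\le1$.

**Assumption 1 (Family of networks).** The family $\mathcal W$ contains a network with $n\ge2$. It is closed under time shifts and under Kronecker products $\{W(k)\otimes W'(k)\}_k$.

The main example consists of all networks on undirected graphs, of any size, that satisfy the joint spectrum condition of [1, 2, 3]:

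$$\|W(k)\cdots W(k-B+1)-J\|\le\delta<1\quad\text{for all }k.$$

To see closure, write two such products as $J+E$ and $J'+E'$. The matrices $E\otimes J'$, $J\otimes E'$ and $E\otimes E'$ act on mutually orthogonal subspaces, and each has norm at most $\delta$. A sequence given only for $k\ge0$ is extended by $W(k)=J$. The subfamilies with symmetric, nonnegative or constant matrices also satisfy Assumption 1.

A *linear method* keeps a state $\xi$ consisting of a fixed number of vectors per agent. Starting from $\xi(0)=0$, it iterates

$$\alpha x(t)+\beta g(t)=\mathbf C_t\,\xi(t),\tag{2a}$$
$$g(t)=\nabla f(x(t)),\tag{2b}$$
$$\xi(t+1)=\mathbf A_t\,\big(\xi(t),x(t),g(t)\big).\tag{2c}$$

An iteration contains a fixed number of rounds. The blocks of $\mathbf A_t$ and $\mathbf C_t$ are polynomials in the mixing matrices of those rounds, with coefficients independent of $t$, $n$ and $p$. The scalars $\alpha,\beta\ge0$ are not both zero. Solving (2a)–(2b) is a dual call if $\alpha=0$, a gradient call if $\beta=0$, and a proximal call otherwise. This is essentially the form used in [12].

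Any pair $(x(t),g(t))$ satisfying (2a) is called an *answer*, whether or not it satisfies (2b).

**Assumption 2 (Convergence on quadratics).** There are $C_0$ and $\lambda\in(0,1)$ such that, for every network in $\mathcal W$ and every $p$, some subspace $\mathcal S$ of states has the following properties.

- **(M1)** If $\xi(t)\in\mathcal S$, then $\xi(t+1)\in\mathcal S$ for every answer.
- **(M2)** Whenever $x_1^\star=\dots=x_n^\star$ and $\sum_i g_i^\star=0$, there is $\xi^\star\in\mathcal S$ such that the constant sequence $(\xi^\star,x^\star,g^\star)$ satisfies (2a) and (2c).
- **(M3)** If the $f_i\in\mathcal F(\mu,L)$ are quadratic forms, then (2) started from any $\xi(0)\in\mathcal S$ satisfies $\|\xi(t)\|\le C_0\lambda^t\|\xi(0)\|$.

Conditions (M1) and (M2) are structural. For PANDA the state is $(x_{\rm prev},z,y)$, the subspace is given by $\sum_i y_i=0$ and $\sum_i(z_i-x_{{\rm prev},i})=0$, and $\xi^\star=(x^\star,x^\star,g^\star)$.

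We describe answers in the coordinates

$$P=g-\mu x,\qquad Q=Lx-g.$$

Then (2a) reads $\gamma P(t)+Q(t)=u(t)$, where

$$\gamma=\frac{\alpha+\beta L}{\alpha+\beta\mu}\ge1,\qquad u(t)=\frac{\ell\,\mathbf C_t\xi(t)}{\alpha+\beta\mu}.$$

Our routine uses two real polynomials $U=\sum_jU_jz^j$ and $V=\sum_jV_jz^j$ in the delay operator $(za)(t)=a(t-1)$, with $U_0,V_0>0$. They are supplied by Lemma 2. Given a rate $\rho$ and a number $\theta\in[0,1)$, put

$$\omega=\frac{1+\rho}{1-\rho},\qquad c=\frac{\gamma V_0}{U_0},\qquad \tau=1-\theta\omega-\frac{1-\theta}{c},\qquad Q_f(v)=Lv-\nabla f(v).$$

---

**Algorithm 1 (Replacement for the oracle, $c\ge1$).** Set $v=w=0$, and $P(t)=Q(t)=0$ for $t<0$. At iteration $t$ each agent does the following with its own components.

1. Form $\tilde u=V_0u(t)+c\sum_{j\ge1}U_jP(t-j)+\sum_{j\ge1}V_jQ(t-j)$.
2. Evaluate the gradient at
$$v^+=\frac1{(1-\theta)\ell}\Big(\frac{1-\theta}{c}\,\tilde u+\frac{2\theta\rho}{1-\rho}\,w+\tau Q_f(v)\Big).$$
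3. Compute
$$\tilde Q=\frac{Q_f(v^+)-\tau Q_f(v)}{1-\tau},\qquad \tilde P=\frac{\tilde u-\tilde Q}{c},\qquad w^+=(1+\rho)\tilde Q-\rho w,$$
and replace $(v,w)$ by $(v^+,w^+)$.
4. Solve $(UP)(t)=\tilde P$ and $(VQ)(t)=\tilde Q$ for $P(t)$ and $Q(t)$.
5. Return $x(t)=(P(t)+Q(t))/\ell$ and $g(t)=(LP(t)+\mu Q(t))/\ell$.

---

Since $c\tilde P+\tilde Q=\tilde u$, the returned pair is an answer. The routine involves no communication. After an initial gradient at $0$, it uses one new gradient per iteration. We also need two variants.

- *With $m$ gradients.* Take $\theta=0$ and repeat steps 2–3 $m$ times with the same $\tilde u$. Pass to step 4 the average of the $m$ pairs $(\tilde P,\tilde Q)$, where the $j$th pair has weight proportional to $\tau^{m-j}$.
- *For $c<1$.* Replacing $f_i$ by $\frac{L+\mu}2\|\cdot\|^2-f_i\in\mathcal F(\mu,L)$ exchanges $P$ and $Q$. Run steps 2–3 on this mirrored function, with $(1/c,\tilde u/c)$ in place of $(c,\tilde u)$, also in the definition of $\tau$. Then exchange the two outputs.

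From now on $x^\star$ denotes the stacked solution of (1), and $g^\star=\nabla f(x^\star)$. A method *has rate $\sigma$* on a class of functions if

$$\|x(t)-x^\star\|\le C\sigma^t\big(\|x^\star\|+\|g^\star\|\big),$$

with $C$ independent of $t$, $p$, the functions and the network.

**Theorem 1 (Linearization preserves the rate).** Let Assumptions 1 and 2 hold, and let $\lambda<\rho<1$. Replace (2b) by Algorithm 1. Each of the following is achieved by a choice of parameters that depends only on the method, $\mathcal W$, $\mu$, $L$ and $\rho$.

**(a)** If $\kappa\ge4$, one gradient per iteration gives rate $\rho$ on $\mathcal F(\mu+\theta_\rho\ell,\,L)$, where

$$\theta_\rho=\tfrac14(1-\rho)^2(2+\rho).$$

**(b)** For every $\kappa$ and $m\in\{1,2,3,4\}$, using $m$ gradients per iteration gives rate $\rho^{m/4}$ on all of $\mathcal F(\mu,L)$.

In part (a), the method is tuned for a strong convexity parameter slightly below the true one. The relative difference is at most $\frac34\kappa(1-\rho)^2$. For a rate $\rho=1-1/(\chi\sqrt\kappa)$, where $\chi$ is the slowdown caused by the network, this is $3/(4\chi^2)$.

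Part (b) needs no retuning. Whatever uniform rate PANDA has, four gradients come arbitrarily close to it, and one gradient loses at most a further factor 4 in the exponent.

On a single fixed network, the agents may also use different coefficients.

**Theorem 2 (Fixed networks).** Fix $n$. Let $\mathbf A_t$ and $\mathbf C_t$ be arbitrary constant matrices acting identically on the $p$ coordinates, and let $(\alpha,\beta)$ depend on the agent. Suppose that (M1)–(M3) hold for all $p$, and let $\lambda<\rho<1$. Then Algorithm 1, with agent-dependent parameters and one gradient per iteration, gives rate $\rho$ on

$$\mathcal F\big(\mu+(1-\rho)^2\ell,\ L-(1-\rho)^2\ell\big).$$

To compare with [1], take a dual call $\nabla f^*(y)$ and the parameters $U=V=1$, $\theta=0$. Algorithm 1 reduces to

$$v^+=v-\tfrac1L\big(\nabla f(v)-y\big),\qquad x=v^+-\tfrac1\mu\big(\nabla f(v^+)-y\big).\tag{3}$$

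The first equation is the step of Eco-PANDA, which minimizes a quadratic upper bound. The point handed back to the method, however, minimizes a quadratic *lower* bound.

## 3. Proof of convergence

We bound one weighted sum of inner products from both sides. Lemmas 1–3 bound it from above for arbitrary answers. Lemma 4 bounds it from below for the answers of Algorithm 1.

Put $r=P-Q$ and $s=P+Q=\ell x$. Let $\ell^2_\rho$ be the space of sequences on $\mathbb Z$ with inner product

$$\langle a,b\rangle_\rho=\sum_t\rho^{-2t}\langle a(t),b(t)\rangle.$$

An operator is *causal* if its output up to any time depends only on its input up to that time. Given the state, an answer is determined by $r(t)$, so we treat $r$ as a free input to (2a) and (2c). All constants below are uniform in the network and in $p$.

**Lemma 1 (Input–output form).** There is a causal linear operator $H$, with blocks $\|H_{t,t-k}\|\le C_1\lambda^k$, such that $s=Hr$ along every solution of (2a), (2c) that has states in $\mathcal S$ and is bounded as $t\to-\infty$. Moreover, there is $\Gamma$ such that

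$$\|r\|_\rho\le\Gamma\,\|r-SHr\|_\rho\tag{4}$$

for all finitely supported $r$ and all $S=\operatorname{diag}(S_1,\dots,S_n)$ with $S_i=S_i^T$ and $\|S_i\|\le1$.

*Proof.* For the quadratic forms with Hessians $\frac12((L+\mu)I+\ell S_i)$, equation (2b) is $r=Ss$. Put $e=r-Ss$. Then (2a) becomes

$$\big((\gamma+1)I+(\gamma-1)S\big)s=2u-(\gamma-1)e,$$

and the matrix on the left is at least $2I$. Hence the answer is the exact answer for these quadratics plus a pair of norm $O(\|e(t)\|)$, linear in $e(t)$, which is an answer for the zero state.

By (M1), this pair adds an element of $\mathcal S$ to the next state. By (M3) and shift invariance, its effect $k$ iterations later is $O(\lambda^k\|e(t)\|)$. Likewise, the effect of a bounded state at time $t_0$ vanishes as $t_0\to-\infty$.

Thus $s$ and $r$ are causal linear functions of $e$, with blocks of norm $O(\lambda^k)$. The case $S=0$ defines $H$. Young's inequality and $\lambda<\rho$ give (4). ∎

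The next lemma turns stability on quadratics into one inequality that holds on every network. If there were no such inequality, we could assemble bad trajectories from different networks into a single quadratic problem violating (4).

**Lemma 2 (A common pair of filters).** There are $\varepsilon>0$ and real polynomials $U,V$ without zeros in $|z|\le1/\rho$, with $U(1)=V(1)=1$, that have the following property. On every network, for every $r\in\ell^2_\rho$, the sequences $P=(Hr+r)/2$ and $Q=(Hr-r)/2$ satisfy

$$\langle UP,VQ\rangle_\rho\le-\varepsilon\|r\|_\rho^2.\tag{5}$$

In addition, $\langle Ua,Va\rangle_\rho\ge0$ for all $a\in\ell^2_\rho$.

*Proof.* Multiply every sequence by $\rho^{-t}$. The inner product becomes unweighted, (4) keeps its form, and $\|H_{t,t-k}\|\le C_1(\lambda/\rho)^k$. Put

$$D=\pi C_1\sum_{k\ge0}k(\lambda/\rho)^k,$$

and fix an integer $N\ge\max\{2,2\Gamma D\}$.

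*Step 1: joining trajectories.* Given signals $a$ and $a'$ on networks $W$ and $W'$, let agent $(i,i')$ of $W\otimes W'$ hold $(a_i,a'_{i'})\in\mathbb R^{p+p'}$. Since rows sum to one, $W\otimes W'$ acts as $W$ on the first component and as $W'$ on the second. Therefore two solutions of (2a), (2c) join to a solution on a network in $\mathcal W$, and their averaged inner products add.

For a finitely supported input with $\|r\|=1$, define

$$\varphi(k)=\sum_t\langle P(t+k),Q(t)\rangle,\qquad |k|\le N.$$

Let $\mathcal K\subset\mathbb R^{2N+1}$ be the closure of the set of these vectors, over all networks, dimensions and inputs. It is compact. Joining suitably scaled trajectories shows that it is convex.

Let $\mathcal P$ be the closed convex cone of all $\varphi$ for which the matrix $[\varphi(t-t')]_{t,t'=0}^N$ is symmetric positive semidefinite. We will show that $\mathcal K\cap\mathcal P=\emptyset$.

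*Step 2: fitting a quadratic.* For vectors $a_0,\dots,a_N,b_0,\dots,b_N$ with Gram matrix $G$, let

$$d(G)=\min\Big\{\sum_{t=0}^N\|a_t-Sb_t\|^2:\ S=S^T,\ \|S\|\le1\Big\}.$$

Compressing $S$ to the span of the vectors shows that this depends only on $G$. Realizing the vectors as the columns of $G^{1/2}$ shows that $d$ is continuous.

Suppose that the matrix $[\langle b_t+a_t,\,b_{t'}-a_{t'}\rangle]$ is symmetric positive semidefinite. Semidefiniteness says that $b_t\mapsto a_t$ defines a linear contraction on the span of the $b_t$. Symmetry says that $\langle a_t,b_{t'}\rangle=\langle b_t,a_{t'}\rangle$. By Krein's theorem [21], a symmetric contraction defined on a subspace extends to a symmetric contraction on the whole space. So $d(G)=0$ in this case.

*Step 3: disjointness.* Let $\psi(t)$ be proportional to $\sin(\pi t/N)$ for $0\le t\le N$ and zero elsewhere, with $\|\psi\|=1$. Then $\|z\psi-\psi\|=2\sin\frac\pi{2N}$, so $\|z^k\psi-\psi\|\le k\pi/N$.

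Take an input $r$ as in Step 1, and let $s=Hr$. For $j\in\mathbb Z$ put

$$r^j(t)=\psi(t)r(t+j),\qquad s^j(t)=\psi(t)s(t+j).$$

Then $\sum_j\|r^j\|^2=1$. If $H^j$ is the operator of the network shifted by $j$, we have

$$(H^jr^j-s^j)(t)=\sum_{k\ge0}\big(\psi(t-k)-\psi(t)\big)H_{t+j,\,t+j-k}\,r(t+j-k).$$

Use $t$ and $t+j$ as independent summation indices. The triangle inequality in $k$ gives

$$\Big(\sum_j\|H^jr^j-s^j\|^2\Big)^{1/2}\le D/N.$$

Join these signals over a finite set $I$ that contains every $j$ with $r^j\ne0$. We obtain signals $r',s'$ on one network, supported on $[0,N]$, with $\|r'\|=1$ and $\|Hr'-s'\|\le D/N$. Let $G_I$ be the average over agents of the Gram matrices of

$$r_i'(0),\dots,r_i'(N),\ s_i'(0),\dots,s_i'(N).$$

Next join $M$ copies of $(r',s')$, each scaled by $M^{-1/2}$. The two norms above do not change. The Gram matrix of a uniformly random agent is now an average of $M$ independent, identically distributed bounded matrices with mean $G_I$. By the law of large numbers, the average of $d$ over the agents tends to $d(G_I)$ as $M\to\infty$.

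Give every agent its own minimizing $S_i$ and apply (4). Letting $M\to\infty$ and then $I\uparrow\mathbb Z$ yields

$$1\le\Gamma\big(\sqrt{d(G)}+D/N\big),\qquad G=\lim_I G_I.$$

Hence $d(G)\ge1/(4\Gamma^2)$ for every such input.

These matrices $G$ form a bounded set. For each of them, the matrix considered in Step 2 equals $[4\psi(t)\psi(t')\varphi(t-t')]$. If a sequence of vectors $\varphi$ converged to a point of $\mathcal P$, a subsequence of the matrices $G$ would converge to a zero of $d$. This contradicts continuity, so $\mathcal K\cap\mathcal P=\emptyset$.

*Step 4: separation and factorization.* Choose real numbers $\Lambda_k$ such that $\sum_k\Lambda_k\varphi(k)$ is nonnegative on $\mathcal P$ and at most a negative constant on $\mathcal K$. The cone $\mathcal P$ contains $(\cos k\vartheta)_k$ for every $\vartheta$. Thus $\Lambda(z)=\sum_k\Lambda_kz^k$ has nonnegative real part on the unit circle.

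Increasing $\Lambda_0$ slightly makes this real part positive, while keeping

$$\langle P,\Lambda Q\rangle\le-\varepsilon\|r\|^2$$

for some $\varepsilon>0$. By density this holds for all square-summable $r$.

Since $\Lambda$ has winding number zero, the polynomial $z^N\Lambda(z)$ has exactly $N$ zeros $\zeta_j$ in the open unit disc. So $\Lambda(z)=\bar U(1/z)\bar V(z)$, where $\bar U(z)=\prod_j(1-\zeta_jz)$ and $\bar V$ are real polynomials of degree at most $N$ without zeros in the closed disc. Both are positive on $[0,1]$, because $\bar U(0)=1$ and $\Lambda(1)>0$. Moreover, $\langle a,\Lambda b\rangle=\langle\bar Ua,\bar Vb\rangle$.

Undoing the rescaling gives the lemma with $U(z)=\bar U(\rho z)/\bar U(\rho)$ and $V(z)=\bar V(\rho z)/\bar V(\rho)$, after changing $\varepsilon$. In particular, $U_0,V_0>0$. ∎

Write $\tilde P=UP$ and $\tilde Q=VQ$. We now stop (5) at a finite time. The resulting inequality also confines $c$ to an explicit interval, whichever filters the separation produced. This is why the number of gradients is independent of $\kappa$.

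**Lemma 3 (Finite horizon and the size of $c$).** Let $(x^\star,g^\star)$ be any pair as in (M2), with coordinates $P^\star,Q^\star,r^\star$. Run (2a), (2c) from $\xi(0)=0$ with arbitrary answers. For all $\sigma\in[\rho,1)$ and $T\ge0$,

$$\sum_{t=0}^T\sigma^{-2t}\Big(\langle\tilde P(t)-P^\star,\tilde Q(t)-Q^\star\rangle+\varepsilon\|r(t)-r^\star\|^2\Big)\le-\frac{\rho^2}{1-\rho^2}\langle P^\star,Q^\star\rangle.\tag{6}$$

Furthermore,

$$\kappa/\omega\le c\le\omega.\tag{7}$$

*Proof.* With $P,Q$ as in Lemma 2, define bounded causal operators on $\ell^2_\rho$ by

$$K_\eta r=\big((1-\eta)+\eta V^{-1}U\big)P-Q,\qquad0\le\eta\le1.$$

Then $K_0=I$, and Lemma 2 gives

$$\langle UP,VK_\eta r\rangle_\rho=(1-\eta)\langle UP,VP\rangle_\rho+\eta\|UP\|_\rho^2-\langle UP,VQ\rangle_\rho\ge\varepsilon\|r\|^2_\rho.$$

Consequently $\|K_\eta r\|_\rho\ge\varepsilon_1\|r\|_\rho$, with $\varepsilon_1>0$ independent of $\eta$. If $K_\eta$ has a causal inverse, that inverse has norm at most $1/\varepsilon_1$. A Neumann series then gives a causal inverse for all parameters within a fixed distance of $\eta$. After finitely many steps we reach $\eta=1$. So the map $r\mapsto\tilde P-\tilde Q=VK_1r$ has a bounded causal inverse.

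We can therefore change any input after time $T$ so that $\tilde P(t)=\tilde Q(t)$ for $t>T$. The terms on the left of (5) after time $T$ are then nonnegative, which gives

$$\sum_{t\le T}\rho^{-2t}\big(\langle\tilde P(t),\tilde Q(t)\rangle+\varepsilon\|r(t)\|^2\big)\le0.\tag{8}$$

Extend the given run by zero for $t<0$, and subtract the constant solution from (M2). The difference has a constant past. Thus Lemma 1 applies to it, and its input, cut off after time $T$, lies in $\ell^2_\rho$.

Apply (8) to this difference. Since $U(1)=V(1)=1$, the times $t<0$ contribute at least $\frac{\rho^2}{1-\rho^2}\langle P^\star,Q^\star\rangle$. This proves (6) for $\sigma=\rho$. For $\sigma>\rho$, summation by parts expresses the left side of (6) as a convex combination of the partial sums for $\sigma=\rho$.

To prove (7), take $T=0$. The only constraint on the first answer is $c\tilde P(0)+\tilde Q(0)=0$. Dropping the $\varepsilon$ term and maximizing over $\tilde P(0)$ gives

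$$\frac{\|cP^\star+Q^\star\|^2}{4c}\le-\frac{\rho^2}{1-\rho^2}\langle P^\star,Q^\star\rangle.$$

If $Q^\star=-bP^\star\ne0$ with $b>0$, this says $|c-b|\le\rho(c+b)$, that is, $b/\omega\le c\le b\omega$. On a network with $n\ge2$ we may choose $x^\star=0$ and $g^\star\neq0$, which gives $b=1$. Choosing $g^\star=0$ and $x^\star\ne0$ gives $b=\kappa$. ∎

The last lemma concerns a single agent and is the only place where nonquadratic functions enter.

**Lemma 4 (The answers of Algorithm 1).** Let $c\ge1$ and $f\in\mathcal F(\mu+\theta\ell,L)$. Suppose that either

- $m=1$, $0\le\tau\le\rho^2$ and $\sigma=\rho$, or
- $\theta=0$ and $\tau^m\le\sigma^2$, where $0<\sigma<1$.

Then, for all inputs $\tilde u(t)$, every point $x^\star$ with $g^\star=\nabla f(x^\star)$, and every $T$,

$$\sum_{t=0}^T\sigma^{-2t}\langle\tilde P(t)-P^\star,\tilde Q(t)-Q^\star\rangle\ge-C\big(\|x^\star\|^2+\|g^\star\|^2\big).\tag{9}$$

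*Proof.* Put $\mu'=\mu+\theta\ell$ and $\ell'=L-\mu'$, and define

$$\Phi(v)=f(v)-f(x^\star)-\langle g^\star,v-x^\star\rangle-\tfrac{\mu'}2\|v-x^\star\|^2,\qquad h=\ell'\Phi-\tfrac12\|\nabla\Phi\|^2.$$

The function $\Phi$ is convex with $\ell'$-Lipschitz gradient. Hence, for all $v$ and $v^+$,

$$\Phi(v)\ge\Phi(v^+)+\langle\nabla\Phi(v^+),v-v^+\rangle+\tfrac1{2\ell'}\|\nabla\Phi(v)-\nabla\Phi(v^+)\|^2.$$

Since $Q_f(v)-Q^\star=\ell'(v-x^\star)-\nabla\Phi(v)$, this is equivalent to

$$\langle\nabla\Phi(v^+),Q_f(v^+)-Q_f(v)\rangle\ge h(v^+)-h(v).\tag{10}$$

Taking $v^+=x^\star$ shows that $h\ge0$. Also $h(0)\le\frac12\ell'^2\|x^\star\|^2$. Add $\tau$ times (10) to $1-\tau$ times its instance $v=x^\star$. This gives

$$\langle\nabla\Phi(v^+),\tilde Q-Q^\star\rangle\ge\frac{h(v^+)-\tau h(v)}{1-\tau}.\tag{11}$$

Next let

$$Y=\frac{w^+-\rho w}{1-\rho}=\omega\tilde Q-\frac{2\rho}{1-\rho}w.$$

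Because $\tilde Q=(w^++\rho w)/(1+\rho)$, we have

$$\langle Y-Q^\star,\tilde Q-Q^\star\rangle=\frac{\|w^+-Q^\star\|^2-\rho^2\|w-Q^\star\|^2}{1-\rho^2}.\tag{12}$$

Steps 2–3 and the definition of $\tau$ give

$$\nabla f(v^+)-\mu'v^+=\frac{1-\theta}c\,\tilde u+\frac{2\theta\rho}{1-\rho}\,w-(1-\tau)\tilde Q=(1-\theta)\tilde P-\theta Y.$$

Subtracting the identity $g^\star-\mu'x^\star=(1-\theta)P^\star-\theta Q^\star$, we obtain

$$(1-\theta)(\tilde P-P^\star)=\nabla\Phi(v^+)+\theta(Y-Q^\star).$$

In the first case, take the inner product with $\tilde Q-Q^\star$ and use (11), (12) and $\tau h\le\rho^2h$. After multiplication by $\rho^{-2t}$ the lower bounds telescope. The only negative terms left are multiples of $h(0)$ and $\|Q^\star\|^2$, which proves (9).

In the second case $\tilde P-P^\star=\nabla\Phi(v^+)$ at each of the $m$ inner steps. The function $\langle\tilde P-P^\star,\tilde Q-Q^\star\rangle$ is concave on the affine set $c\tilde P+\tilde Q=\tilde u$. By (11), its value at the weighted average is at least

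$$\frac{h(v_m)-\tau^mh(v_0)}{1-\tau^m},$$

where $v_0$ and $v_m$ are the values of $v$ before and after the iteration. Since $\tau^m\le\sigma^2$, the bounds telescope again. ∎

*Proof of Theorem 1.* We choose parameters for which Lemma 4 applies, using the mirrored function if $c<1$.

For (a), the bound (7) and $\kappa\ge4$ give $c\ge4/\omega\ge1-\rho^2$. If also $c\le1/(1-\rho^2)$, take $\theta=0$. Then $\tau=1-\min\{c,1/c\}\le\rho^2$. Otherwise take

$$\theta=\frac{1-\rho^2-1/c}{\omega-1/c},\tag{13}$$

which makes $\tau=\rho^2$. This expression increases with $c$ and equals $\theta_\rho$ at $c=\omega$. So $\theta\le\theta_\rho$ by (7). In both cases (9) holds with $\sigma=\rho$.

For (b), take $\theta=0$. By (7),

$$\tau\le1-\frac1\omega=\frac{2\rho}{1+\rho}\le\sqrt\rho.$$

Thus (9) holds with $\sigma=\rho^{m/4}\ge\rho$.

Now average (9) over the agents, at the solution of (1), and combine it with (6). We obtain

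$$\|r(t)-r^\star\|\le C\sigma^t\big(\|x^\star\|+\|g^\star\|\big).$$

After enlarging $C$, this also holds for $t<0$, where $r(t)=0$. Finally, $\ell(x-x^\star)=H(r-r^\star)$ by Lemma 1. Since $\|H_{t,t-k}\|\le C_1\lambda^k$ and $\lambda<\sigma$, the same type of bound holds for $x(t)-x^\star$. ∎

*Proof of Theorem 2.* Lemma 1 holds with $\gamma$ diagonal.

In Lemma 2, all shifts of the system coincide. We can therefore join trajectories on the same network, by concatenating each agent's vectors. Keep a separate vector $\varphi_i$ and Gram matrix $G_i$ for each agent. The $M$ copies are no longer needed, and Step 3 gives $\frac1n\sum_id(G_i)\ge1/(4\Gamma^2)$. So the closure of the set of tuples $(\varphi_i)_i$ is compact, convex and disjoint from $\mathcal P^n$.

Step 4 now gives filters $U_i,V_i$ for each agent. Their normalization introduces a positive weight for each agent in the inner products $\langle UP,VQ\rangle$. The proof of (6) is unchanged with these weights.

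We do not use (7). If $1-\rho^2\le c_i\le1/(1-\rho^2)$, agent $i$ takes $\theta=0$. For larger $c_i$ it uses (13), which is at most $(1-\rho^2)/\omega=(1-\rho)^2$. For smaller $c_i$ it does the same with the mirrored function, whose strong convexity parameter is also at least $\mu+(1-\rho)^2\ell$. Lemma 4 applies to every agent, and the proof ends as before. ∎

**Remark (Explicit filters).** Suppose that (M3) holds even when the Hessians change at every iteration. Then $S$ may depend on $t$ in (4) and in the definition of $d$, and $d(G)$ vanishes as soon as $\varphi(0)\ge0$. Step 3 shows that $\varphi(0)<0$ on $\mathcal K$, so $U=V=1$ works. For such a dual method and $\rho^2\ge1-1/\kappa$, the two lines (3) give rate $\rho$ with no margin.

## 4. An Example and Optimality of the Margin

Let $\mathcal W$ consist of the constant symmetric matrices with $\|W-J\|\le\delta$, and put $\chi=(1+\delta)/(1-\delta)$. Consider the dual heavy-ball method

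$$x(t)=\nabla f^*(y(t)),\qquad y(t+1)=y(t)-a(I-W)x(t)+b\big(y(t)-y(t-1)\big).$$

Conditions (M1) and (M2) hold when $\mathcal S$ consists of the states in which both $y(t)$ and $y(t-1)$ sum to zero.

For quadratic forms, consider $(I-W)(\nabla^2f)^{-1}$ on the zero-sum subspace. Through $(I-W)^{1/2}$ it is similar to a symmetric matrix with spectrum in $[(1-\delta)/L,\,(1+\delta)/\mu]$. Polyak's choice of $a$ and $b$ [22] therefore gives (M3) for every

$$\lambda>\frac{\sqrt{\chi\kappa}-1}{\sqrt{\chi\kappa}+1}.$$

Theorem 1(b) turns this eigenvalue calculation into a guarantee on all of $\mathcal F(\mu,L)$, with one transmitted vector and four gradients per round. The same example shows that part (a) is sharp, even for dual methods.

**Proposition 1 (The margin cannot be reduced).** For every $\rho\in(1/3,1)$, Theorem 1(a) fails if $\theta_\rho$ is replaced by a smaller number $\theta\ge0$. It fails even if Algorithm 1 is replaced by an arbitrary deterministic routine using one gradient per iteration.

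This covers all relevant rates, since (7) and $\kappa\ge4$ exclude every rate below $1/3$.

*Proof.* We use the following bound of Drori and Taylor [23]. For every deterministic method that starts at $0$ and makes $T$ first-order oracle calls, there is a function in $\mathcal F(\mu',L)$, in sufficiently high dimension, with minimizer $x^\star\ne0$, on which its error is at least $(1-\sqrt{\mu'/L})^T\|x^\star\|$.

Take $\delta=0$ and $4\le\kappa<\omega^2$ in the example, so that (M3) holds with some $\lambda<\rho$. The family contains the network with one agent, for which $g^\star=0$. Rate $\rho$ on $\mathcal F(\mu+\theta\ell,L)$ therefore requires

$$(1-\rho)^2\le\frac1\kappa+\theta\Big(1-\frac1\kappa\Big).$$

Letting $\kappa\uparrow\omega^2$ gives

$$\theta\ge\frac{(1-\rho)^2-\omega^{-2}}{1-\omega^{-2}}=\theta_\rho.\qquad∎$$

In this limit $\mu'=\mu+\theta_\rho\ell$ satisfies $\rho=1-\sqrt{\mu'/L}$. Linearizing the dual heavy-ball method thus recovers the rate of the triple momentum method [20].

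## 5. Conclusions

The loss seen in Eco-PANDA is not inherent to linearization. For linear methods with one oracle call per iteration, an exact local minimization is worth at most four gradients, and one gradient suffices under a margin that we determined exactly. Such methods can therefore be designed in the dual and analyzed on quadratics alone.

The result has limitations. The filters are in general obtained by separation. Their degree, which governs the additional memory, is at most $\max\{2,\lceil2\Gamma D\rceil\}$, and this bound grows as $\rho\downarrow\lambda$. We have not treated methods with several oracle calls per iteration, or guarantees that hold only on a switching family that is not closed under Kronecker products.
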